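# A short convergence proof for a bundle method for differences of convex and weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Syrtseva, de Oliveira, Demassey and van Ackooij proposed a proximal bundle method for problems posed on a bounded polyhedron, with objective and constraint of the form convex minus locally weakly convex. We give a short proof of their convergence theorem, for the same algorithm and under the same assumptions. With zero tolerance, all cluster points of the stability centers are critical. With positive tolerance, the method stops at an approximately critical point. The proof consists of a bound on a criticality gap and two telescoping sums. It uses neither the convergence theory of convex bundle methods, nor approximate subdifferentials, nor epi-convergence. One clause of the original statement, the strict positivity of a multiplier, is false without a further assumption. We give a counterexample and prove the corrected clause.

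**Keywords:** Nonsmooth optimization, bundle methods, weak convexity, improvement function

**Mathematics Subject Classification:** 90C26, 65K05, 49J52

# 1 Introduction

This note concerns the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)\le 0,\qquad\text{with}\quad f=f_1-f_2,\quad c=c_1-c_2. \tag{1.1}$$

Throughout, $X$ is a nonempty bounded polyhedron inside an open convex set $\mathcal O\subset\mathbb R^n$. The functions $f_1,c_1:\mathcal O\to\mathbb R$ are convex, and $f_2,c_2:\mathcal O\to\mathbb R$ are locally weakly convex.

Extending the difference-of-convex algorithm of [11], Syrtseva, de Oliveira, Demassey and van Ackooij [10] designed a bundle method for (1.1) that needs no bound on the moduli of weak convexity. Its convergence is their main result [10, Thm. 5.8]. (All references to [10] are to the preprint version.)

Their proof has two substantial parts. For an endless run of null steps, it shows that the prox-parameter freezes, invokes a convergence result of Correa and Lemaréchal [3, Prop. 4.3], and identifies the limit of the trial points by contradiction. For infinitely many serious steps, it constructs approximate subgradients and normal vectors, and takes limits through a lemma based on epi-convergence and conjugate duality.

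The closest later analysis that we know is that of Sempere, de Oliveira and Royset [9, Thm. 4.1]. It allows more general models but concerns a different algorithm: an inner routine solves each convex subproblem to a prescribed accuracy, the prox-parameter never decreases, and only finitely many null steps occur. Limits are taken there by epigraphical nesting. Other bundle methods, such as [5, 7], treat weakly convex objectives by convexifying them locally. These results do not cover the algorithm of [10].

Our proof rests on three estimates involving the distance $d_k$ from the trial point to the stability center:

i) a criticality gap at the center is at most a constant times $d_k$;

ii) a null step raises the optimal value of the subproblem, which is never positive, by a multiple of $d_k^4$;

iii) a serious step lowers $f$ or $c$ by a multiple of $d_k^2$.

The main simplification is in ii). We evaluate the *next* subproblem at the point just rejected. The update rule makes that value exceed a multiple of $d_k^2$, whether or not the prox-parameter has changed. We therefore never need the parameter to freeze or the trial points to converge. Estimate i) then handles all stopping and limiting cases through one continuity argument.

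Several ingredients are known, and we reprove them. The aggregate cut and the monotonicity of subproblem values along null steps are classical [6, 3]; see [4] and [8, Lemma 4.1] for quantitative versions in the convex case. Estimate iii) is [11, Lemma 1]. The link between the improvement function and multipliers follows [1, Lemma 5.1] and [10, Thm. 3.5]. Taking limits of approximate minimizers, rather than of approximate subgradients, is also the approach of [9].

Our statement departs from [10, Thm. 5.8] in two places. First, item ii) there asserts that a multiplier is strictly positive. This can fail, so we prove nonnegativity and give a condition for strict positivity. Second, we give a quantitative meaning to the term "approximate critical point", which is left informal there.

Section 2 collects prerequisites, and Section 3 introduces the optimality conditions and the gap. The algorithm is recalled in Section 4 and analyzed in Section 5. Section 6 contains the counterexample.

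**Notation.** We write $[a]_+=\max\{a,0\}$. The norm is Euclidean, $D$ is the diameter of $X$, and $N_X(x)$ is the normal cone to $X$ at $x$. The symbol $\partial$ denotes the Clarke subdifferential, which is the usual one for convex functions.

# 2 Definitions and prerequisites

A function $g:\mathcal O\to\mathbb R$ is *locally weakly convex* if every point of $\mathcal O$ is the center of an open ball in $\mathcal O$ on which $g+\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$. Such functions, including the convex ones, are locally Lipschitz. Besides the optimality conditions of a convex quadratic program, we use two textbook facts.

**(F1)** If $g$ is locally Lipschitz on $\mathcal O$, then $\partial g$ has nonempty convex values and $\{(y,s):y\in X,\ s\in\partial g(y)\}$ is compact. Moreover, $\partial(g+\frac\mu2\|\cdot\|^2)(y)=\partial g(y)+\mu y$. See [2, Props. 2.1.2, 2.1.5, and 2.3.3 with its corollaries].

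**(F2)** Let $g_1,g_2:\mathcal O\to\mathbb R$ be convex, and let $y$ minimize $\max\{g_1,g_2\}$ over $X$. Then $0\in\lambda\partial g_1(y)+(1-\lambda)\partial g_2(y)+N_X(y)$ for some $\lambda\in[0,1]$ that gives zero weight to any function not attaining the maximum at $y$. See [2, Prop. 2.3.12 and §2.4].

Weak convexity enters through the following uniform bound, which is also part of [10, Prop. 2.4].

**Lemma 2.1.** *There is $\bar\mu\ge0$ such that, for $g\in\{f_2,c_2\}$, all $x,y\in X$ and all $s\in\partial g(y)$,*

$$g(y)+\langle s,x-y\rangle-g(x)\le\tfrac{\bar\mu}2\|x-y\|^2 .$$

*Proof.* Otherwise, for one of the two functions, there are triples $(x_j,y_j,s_j)$ at which the left side exceeds $j\|x_j-y_j\|^2$. The left side is bounded by (F1), so $x_j-y_j\to0$. Along a subsequence, both points then converge to some $z\in X$, and eventually lie in a ball around $z$ on which some $g+\frac\mu2\|\cdot\|^2$ is convex. The subgradient inequality for this function, with subgradient $s_j+\mu y_j$ at $y_j$, bounds the left side by $\frac\mu2\|x_j-y_j\|^2$. This is a contradiction for large $j$. □

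# 3 Optimality conditions and problem reformulation

Write $\mathcal D_f(x)=\partial f_1(x)-\partial f_2(x)$ and $\mathcal D_c(x)=\partial c_1(x)-\partial c_2(x)$. A point $\bar x\in X$ is *critical for $f$ on $X$* if $0\in\mathcal D_f(\bar x)+N_X(\bar x)$, and likewise for $c$. It is *critical for* (1.1), *with multiplier $\bar\lambda$*, if

$$0\in\mathcal D_f(\bar x)+\bar\lambda\,\mathcal D_c(\bar x)+N_X(\bar x),\qquad c(\bar x)\le0,\quad \bar\lambda\ge0,\quad\bar\lambda c(\bar x)=0. \tag{3.1}$$

## 3.1 The improvement function

Given $\rho\ge0$ and $\sigma\in[0,1)$, the method works with

$$H(x;y)=\max\{f(x)-f(y)-\rho[c(y)]_+,\ c(x)-\sigma[c(y)]_+\}.$$

Since $H(y;y)=(1-\sigma)[c(y)]_+$, it is convenient to put $\beta=\rho+1-\sigma>0$ and use

$$E(x;y):=H(x;y)-H(y;y)=\max\{f(x)-f(y)-\beta[c(y)]_+,\ c(x)-[c(y)]_+\}. \tag{3.2}$$

At $x=y$ the two entries equal $-\beta[c(y)]_+$ and $\min\{c(y),0\}$. Thus the first attains the maximum exactly when $c(y)\le0$, and the second exactly when $c(y)\ge0$.

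The optimality condition [10, (3.13)] asks that $0\in N_X(\bar x)+C$, where $C$ is the convex hull of those sets among $\mathcal D_f(\bar x)$ and $\mathcal D_c(\bar x)$ whose entry attains the maximum at $x=y=\bar x$. Both sets are convex, so the condition says that for some $\lambda\in[0,1]$,

$$0\in\lambda\mathcal D_f(\bar x)+(1-\lambda)\mathcal D_c(\bar x)+N_X(\bar x),\qquad \lambda=0\ \text{ if }c(\bar x)>0,\qquad\lambda=1\ \text{ if }c(\bar x)<0. \tag{3.3}$$

## 3.2 A criticality gap

By (F1), the set

$$W=\{(y,s,t):y\in X,\ s\in\partial f_2(y),\ t\in\partial c_2(y)\}$$

is compact. For $w=(y,s,t)\in W$, linearizing $f_2$ and $c_2$ at $y$ in (3.2) gives

$$\bar E(x;w)=\max\left\{\begin{array}{l}f_1(x)-f_2(y)-\langle s,x-y\rangle-f(y)-\beta[c(y)]_+\\[2pt] c_1(x)-c_2(y)-\langle t,x-y\rangle-[c(y)]_+\end{array}\right\}. \tag{3.4}$$

This function is convex in $x$ and continuous in $(x,w)$. At $x=y$ its entries agree with those of (3.2), so $\bar E(y;w)=0$. Define the *gap*

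$$\theta(w)=-\min_{x\in X}\bar E(x;w)\ \ge 0 .$$

**Lemma 3.1.** *If $w^k=(y^k,s^k,t^k)\in W$ and $\theta(w^k)\to0$, then every cluster point $\bar x$ of $\{y^k\}$ satisfies* (3.3).

*Proof.* Pass to a subsequence with $w^k\to\bar w=(\bar x,\bar s,\bar t)\in W$. For each $x\in X$, the inequality $\bar E(x;w^k)\ge-\theta(w^k)$ gives in the limit $\bar E(x;\bar w)\ge0=\bar E(\bar x;\bar w)$. Hence $\bar x$ minimizes $\bar E(\cdot;\bar w)$ over $X$. The two entries of $\bar E(\cdot;\bar w)$ have subdifferentials $\partial f_1(\bar x)-\bar s\subset\mathcal D_f(\bar x)$ and $\partial c_1(\bar x)-\bar t\subset\mathcal D_c(\bar x)$ at $\bar x$, so (F2) yields (3.3). □

# 4 The proximal bundle method

At each trial point $x^j\in X$, oracles return the value and an arbitrary subgradient $s_g^j\in\partial g(x^j)$ of each $g\in\{f_1,f_2,c_1,c_2\}$. Let $\bar g^j(x)=g(x^j)+\langle s_g^j,x-x^j\rangle$ be the corresponding linearization.

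## 4.1 Model, subproblem and algorithm

Iteration $k$ has a stability center $y^k=x^{\ell_k}$, a prox-parameter $\mu_k>0$, and index sets $\mathcal B_f^k,\mathcal B_c^k\subset\{0,\dots,k\}$. Put $w^k=(y^k,s_{f_2}^{\ell_k},s_{c_2}^{\ell_k})\in W$. The *cuts* are the affine functions

$$\bar f_1^j-\bar f_2^{\ell_k}-f(y^k)-\beta[c(y^k)]_+\quad(j\in\mathcal B_f^k),\qquad\bar c_1^j-\bar c_2^{\ell_k}-[c(y^k)]_+\quad(j\in\mathcal B_c^k),$$

and the *model* $m_k$ is their maximum. Set

$$q_k=m_k+\tfrac{\mu_k}2\|\cdot-y^k\|^2,\qquad x^{k+1}=\arg\min_X q_k,\qquad v_k=q_k(x^{k+1}),\qquad d_k=\|x^{k+1}-y^k\|.$$

The point $x^{k+1}$ is computed from the quadratic program

$$\min_{x\in X,\ r\in\mathbb R}\ r+\tfrac{\mu_k}2\|x-y^k\|^2\quad\text{s.t.}\quad h(x)\le r\ \text{ for every cut }h. \tag{4.1}$$

When $d_k>0$, define

$$\nu_k=\frac2{d_k^2}\max\big\{\bar f_2^{\ell_k}(x^{k+1})-f_2(x^{k+1}),\ \bar c_2^{\ell_k}(x^{k+1})-c_2(x^{k+1}),\ 0\big\}. \tag{4.2}$$

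**Algorithm 1** ([10, Alg. 1]).

**Step 0.** Choose $x^0\in X$, $\kappa\in(0,\frac12)$, $\mu_0\ge\kappa$, $\rho\ge0$, $\sigma\in[0,1)$ and $\mathtt{Tol}\ge0$. Call the oracles at $x^0$. Set $k=\ell_0=0$ and $\mathcal B_f^0=\mathcal B_c^0=\{0\}$.

**Step 1.** Solve (4.1), obtaining $x^{k+1}$ and Lagrange multipliers for the cuts.

**Step 2.** If $d_k\le\mathtt{Tol}$, stop and return $y^k$.

**Step 3.** Call the oracles at $x^{k+1}$.

**Step 4.**

- (a) *Serious step*, if $E(x^{k+1};y^k)\le-\frac\kappa2d_k^2$. Set $\ell_{k+1}=k+1$. Choose any two new index sets that both contain $k+1$, and any $\mu_{k+1}\in(0,\mu_k]$.
- (b) *Null step*, otherwise. Set $\ell_{k+1}=\ell_k$. Each new index set must contain $k+1$, $\ell_k$, and the indices of its current cuts with positive multiplier. Set $\mu_{k+1}=\nu_k+1$ if $\nu_k\ge\mu_k-2\kappa$, and $\mu_{k+1}=\mu_k$ otherwise.

**Step 5.** Increase $k$ by one and return to Step 1.

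The algorithm is written in [10] with $H$ in place of $E$. Subtracting the constant $H(y^k;y^k)$ only shifts the variable $r$ in (4.1). It changes neither the trial points, nor the multipliers, nor the descent test.

## 4.2 Elementary properties

By convexity of $f_1$ and $c_1$,

$$m_k\le\bar E(\cdot;w^k)\ \text{ on }X,\qquad\text{with equality at }x^j\text{ for }j\in\mathcal B_f^k\cap\mathcal B_c^k. \tag{4.3}$$

Both index sets always contain $\ell_k$. Hence $m_k(y^k)=0$ and $v_k\le q_k(y^k)=0$.

By (F1), the slopes of all possible cuts are bounded in norm by a constant $L>0$, so $m_k$ is $L$-Lipschitz. Lemma 2.1 gives $\nu_k\le\bar\mu$, so $\mu_k\le M:=\max\{\mu_0,\bar\mu+1\}$ by induction. For $z\in X$, the function $\frac{\mu_k}2\|\cdot-z\|^2$ is therefore $MD$-Lipschitz on $X$. Consequently every $q_k$ is Lipschitz on $X$ with constant

$$\Lambda:=L+MD,$$

which depends only on the data of (1.1) and on $\mu_0$.

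Finally, let $a_k$ be the sum of the cuts weighted by their multipliers. The optimality conditions of (4.1) say that the weights sum to one, that $a_k(x^{k+1})=m_k(x^{k+1})$, and that $-\nabla a_k-\mu_k(x^{k+1}-y^k)\in N_X(x^{k+1})$. Expanding the left side below around $x^{k+1}$ gives

$$a_k(x)+\tfrac{\mu_k}2\|x-y^k\|^2\ \ge\ v_k+\tfrac{\mu_k}2\|x-x^{k+1}\|^2\qquad\text{for all }x\in X. \tag{4.4}$$

# 5 Convergence analysis

We prove the three estimates announced in the Introduction. They hold for every $\mathtt{Tol}\ge0$.

**Lemma 5.1** (Short steps)**.** *At every iteration, $\theta(w^k)\le\Lambda d_k$.*

*Proof.* We have $a_k\le m_k\le\bar E(\cdot;w^k)$ on $X$, and $v_k\ge m_k(x^{k+1})\ge m_k(y^k)-Ld_k=-Ld_k$. So (4.4) gives, for all $x\in X$,

$$\bar E(x;w^k)\ \ge\ v_k+\tfrac{\mu_k}2\big(\|x-x^{k+1}\|^2-\|x-y^k\|^2\big)\ \ge\ -Ld_k-MDd_k. \qquad\square$$

**Proposition 5.2** (Null steps)**.** *If iteration $k$ is a null step, then*

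$$v_{k+1}\ge v_k+\frac{\mu_k\kappa^2}{8\Lambda^2}\,d_k^4. \tag{5.1}$$

*In particular, if the algorithm ends in an infinite run of null steps, then $d_k\to0$.*

*Proof.* Step 4(b) gives either $\mu_{k+1}=\nu_k+1>\nu_k+2\kappa\ge\mu_k$ or $\mu_{k+1}=\mu_k>\nu_k+2\kappa$. In both cases,

$$\mu_{k+1}\ge\mu_k\qquad\text{and}\qquad\mu_{k+1}\ge\nu_k+2\kappa .$$

We evaluate $q_{k+1}$ at the rejected point $x^{k+1}$. Since $w^{k+1}=w^k$ and both new index sets contain $k+1$, property (4.3) gives the equality in

$$q_{k+1}(x^{k+1})=\bar E(x^{k+1};w^k)+\tfrac{\mu_{k+1}}2d_k^2\ \ge\ E(x^{k+1};y^k)+\tfrac{\mu_{k+1}-\nu_k}2d_k^2\ >\ \tfrac\kappa2d_k^2 .$$

The first inequality is the definition (4.2) of $\nu_k$. The second holds because the descent test failed and $\mu_{k+1}-\nu_k\ge2\kappa$. But $q_{k+1}(x^{k+2})=v_{k+1}\le0$, and $q_{k+1}$ is $\Lambda$-Lipschitz on $X$. Therefore

$$\|x^{k+2}-x^{k+1}\|\ge\frac{\kappa}{2\Lambda}\,d_k^2. \tag{5.2}$$

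The cuts with positive multiplier are kept, so $m_{k+1}\ge a_k$. Using $\mu_{k+1}\ge\mu_k$ and then (4.4), we obtain

$$v_{k+1}\ \ge\ a_k(x^{k+2})+\tfrac{\mu_k}2\|x^{k+2}-y^k\|^2\ \ge\ v_k+\tfrac{\mu_k}2\|x^{k+2}-x^{k+1}\|^2 .$$

Together with (5.2), this is (5.1).

Along an infinite run of null steps, $\mu_k$ is positive and nondecreasing, and $v_k\le0$. Summing (5.1) shows that $\sum_k d_k^4<\infty$. □

**Proposition 5.3** (Serious steps)**.** *The sum of $d_k^2$ over all serious iterations is finite.*

*Proof.* At a serious step $y^{k+1}=x^{k+1}$, and by (3.2) the descent test reads

$$c(y^{k+1})\le[c(y^k)]_+-\tfrac\kappa2d_k^2,\qquad f(y^{k+1})\le f(y^k)+\beta[c(y^k)]_+-\tfrac\kappa2d_k^2 .$$

If no center is feasible, each serious step lowers $c$ by at least $\frac\kappa2d_k^2$. Otherwise, the first inequality keeps all centers after the first feasible one feasible, and from then on each serious step lowers $f$ by at least $\frac\kappa2d_k^2$. Null steps leave the center fixed, and $f$ and $c$ are bounded on $X$, so the claim follows. □

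We can now prove the convergence theorem. If the algorithm stops, its last center is regarded as repeated forever.

**Theorem 5.4.** *Let $X\neq\emptyset$ be a bounded polyhedron in the open convex set $\mathcal O$. Let $f_1,c_1:\mathcal O\to\mathbb R$ be convex and $f_2,c_2:\mathcal O\to\mathbb R$ be locally weakly convex.*

*If Algorithm 1 is run with $\mathtt{Tol}=0$, then every cluster point $\bar x$ of the stability centers satisfies* (3.3). *Moreover:*

*i) If $c(\bar x)>0$, then $\bar x$ is critical for $c$ on $X$.*

*ii) If $c(\bar x)=0$ and $\bar x$ is not critical for $c$ on $X$, then* (3.1) *holds for some $\bar\lambda\ge0$. If $\bar x$ is also not critical for $f$ on $X$, then $\bar\lambda>0$.*

*iii) If $c(\bar x)<0$, then* (3.1) *holds with $\bar\lambda=0$.*

*If $\mathtt{Tol}>0$, then the algorithm stops at some iteration $k$. The returned point $y^k$ is approximately critical, in the sense that $\theta(w^k)\le\Lambda\,\mathtt{Tol}$.*

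*Proof.* If the algorithm stops at iteration $k$, Lemma 5.1 gives $\theta(w^k)\le\Lambda\,\mathtt{Tol}$.

Suppose that it never stops. Let $j(k)$ be the first serious iteration at or after $k$, and let $j(k)=k$ if there is none. Then $j(k)\ge k$ and $w^{j(k)}=w^k$. Moreover $d_{j(k)}\to0$, by Proposition 5.3 if there are infinitely many serious steps and by Proposition 5.2 otherwise. Since every $d_k$ exceeds $\mathtt{Tol}$, this forces $\mathtt{Tol}=0$. Lemma 5.1 now gives

$$\theta(w^k)=\theta(w^{j(k)})\le\Lambda d_{j(k)}\to0 .$$

This settles the case $\mathtt{Tol}>0$. For $\mathtt{Tol}=0$, it shows that $\theta(w^k)\to0$ whether or not the algorithm stops, so Lemma 3.1 yields (3.3).

Items i) and iii) are (3.3) with $\lambda=0$ and $\lambda=1$. In item ii), the hypothesis on $c$ excludes $\lambda=0$, and division by $\lambda$ gives (3.1) with $\bar\lambda=(1-\lambda)/\lambda$. The additional hypothesis on $f$ excludes $\lambda=1$. □

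**Remark 5.5** (Approximate criticality)**.** The bound $\theta(w^k)\le\Lambda\,\mathtt{Tol}$ says that $y^k$ minimizes the convex function $\bar E(\cdot;w^k)$ over $X$ to within $\Lambda\,\mathtt{Tol}$. The constant $\Lambda$ does not depend on the tolerance. Hence, by Lemma 3.1, if the other parameters are fixed and the tolerances tend to zero, every cluster point of the returned points satisfies (3.3).

**Remark 5.6** (Bundle compression)**.** The cuts with positive multiplier were kept only to ensure $m_{k+1}\ge a_k$. After a null step they may be replaced by the single cut $a_k$, which minorizes $\bar E(\cdot;w^k)$ and has slope of norm at most $L$. The proof is unchanged, so it also covers limited-memory versions of the kind discussed in [10, Remark 5.5].

# 6 An illustrative example

Item ii) of [10, Thm. 5.8] asserts $\bar\lambda>0$ without any hypothesis on $f$. The following example shows that some such hypothesis is needed.

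**Example 6.1.** Take $X=[-1,1]$, $f_1(x)=x^2$, $c_1(x)=x$, $f_2=c_2=0$ and $x^0=0$. Then $m_0(x)=\max\{0,x\}$, so $x^1=0$ and the algorithm returns $\bar x=0$. Here $c(\bar x)=0$, $N_X(\bar x)=\{0\}$ and $\mathcal D_c(\bar x)=\{1\}$, so $\bar x$ is not critical for $c$ on $X$. Since $\mathcal D_f(\bar x)=\{0\}$, condition (3.1) holds only with $\bar\lambda=0$. □

The discrepancy comes from the case $\lambda=1$, which is not excluded in the proof of [10, Thm. 3.5]. It does not affect the conclusion that $\bar x$ is critical for (1.1).

# 7 Conclusion

The convergence theorem of [10], with its multiplier clause corrected, follows from a bound on the criticality gap and one telescoping sum for each kind of step. Of the rule for the prox-parameter, the proof uses only that the parameter is positive and bounded, and that $\mu_{k+1}\ge\max\{\mu_k,\nu_k+2\kappa\}$ after each null step. Under the assumptions on (1.1), any rule with these properties yields the same conclusions, with $M$ taken as its upper bound.
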